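# A Short Proof of Local Linear Convergence for Semiparametric Bipartite Graph Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Na, Luo, Yang, Wang and Kolar (2020) embed the vertices of a bipartite graph with two one-layer networks, and model the edge attributes by an exponential family with unknown base measure. Their main theorem says that gradient descent on a pairwise pseudo-likelihood converges locally at a linear rate, with a sample size nearly linear in the dimension. We give a short, self-contained proof for sigmoid, tanh and ReLU activations in any combination. One orthogonal projection replaces the moment expansions and numerical checks behind the curvature bound. One scalar concentration inequality for the gradient replaces the analysis of the empirical Hessian. The statement in their preprint omits a statistical error term, and we show that it is false without one. With that term restored, we obtain the stated contraction rate, curvature bounds and logarithmic exponents. For ReLU we also obtain a larger neighborhood of convergence.

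## 1 Introduction

Many data sets record interactions between two kinds of objects, such as users and items. They can be summarized by mapping the features of each object to a short vector, so that inner products of these vectors explain the interactions. Na et al. (2020) take the two maps to be one-layer neural networks, and estimate the weights by gradient descent (GD) on a loss that does not involve the unknown base measure.

Their convergence theorem (Theorem 13 of the arXiv version, whose numbering we use) rests on two long computations. The first expands a variance in Gaussian moments of the activations and checks the signs of several coefficients numerically. The second splits the empirical Hessian in two and applies nested matrix Bernstein inequalities to each part. Fourteen appendix lemmas support these computations.

Our proof has three steps.

1. **Curvature.** The contribution of one neuron to a directional derivative of the model is affine in the inputs of every other neuron. Removing the affine parts therefore makes the contributions orthogonal. It remains only to see that a few functions of two variables are not affine.
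2. **Linearization.** Near the truth, the population gradient is linear up to a quadratic error. This follows from Hölder's inequality.
3. **Concentration.** The empirical gradient is uniformly close to its mean. A generalized Hölder inequality handles the pairing of observations, the shared vertices and the repeated edges all at once.

The statement itself needs a correction. As printed, it asserts convergence to the true weights from one fixed noisy sample, which Proposition 11 refutes. Theorem 10 proves the printed inequality until the error reaches a level of order $\sqrt{d\log n/n}$, where $d$ is the dimension and $n$ the sample size. The error then stays below that level. Section 4.4 compares the two statements in detail.

**Notations.** The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|X\|_{L^j}=(\mathbb E|X|^j)^{1/j}$. The $p$-th largest singular value of $U$ is $\sigma_p(U)$.

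**Structure of the paper.** Section 2 describes the model and earlier work, and Section 3 recalls the algorithm. Section 4 states the results and derives the main theorem. Section 5 concludes, and Section 6 contains the four remaining proofs.

## 2 Preliminaries and related work

### 2.1 Problem formulation

Let each of $\phi_1,\phi_2$ be sigmoid, tanh or ReLU. For $W=(U,V)\in\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}$, with columns $u_p$ and $v_p$, put
$$\Theta_W(x,z)=\sum_{p=1}^r\phi_1(u_p^\top x)\,\phi_2(v_p^\top z).$$
The true parameter is $W^\star=(U^\star,V^\star)$, and a subscript $\star$ means evaluation at $W^\star$.

The graph has two independent halves, each complete bipartite with $n_1$ left and $n_2$ right vertices. The vertices carry independent features, $x\sim\mathcal N(0,I_{d_1})$ on the left and $z\sim\mathcal N(0,I_{d_2})$ on the right. Given the features, the edge attributes $y$ are independent, with law proportional to
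$$e^{y\Theta_\star(x,z)}\,\nu(dy)$$
for an unknown base measure $\nu$.

From each half we independently draw $m$ edges, uniformly with replacement. This gives observations $O_1,\dots,O_m$ and $O_1',\dots,O_m'$, each a triple $(y,x,z)$. Set
$$d=d_1+d_2,\qquad n=\min(m,n_1,n_2)\ge3.$$
A generic pair of independent observations is written $(y,x,z),(y',x',z')$. For a function $F$ of such a pair, let
$$\widehat{\mathbb E}F=\frac1{m^2}\sum_{k,l=1}^mF(O_k,O_l').$$

### 2.2 Related work

The proof of Na et al. (2020) is the only one we know for this model. Our comments concern its arXiv version. We have not compared the proceedings text, and claim no priority for noticing that an error term is needed.

That proof extends the Hessian analyses of Zhong et al. (2017, 2018) for the squared loss. Their convergence results use smooth activations and fresh samples at each step. From these works we borrow the Gaussian change of measure in Lemma 5 and the device of fixing one row of $U$. The pairwise loss and its score identity (Lemma 4) go back to Liang and Qin (2000) and Ning et al. (2017).

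Combining a population contraction with a uniform gradient bound is a standard scheme (Balakrishnan et al., 2017). The closest instance is Zhang et al. (2019), for one ReLU network with independent data and the squared loss. They use the smoothness of the population ReLU loss proved by Safran and Shamir (2018), of which Lemma 7 is an analogue. Covering arguments for gradients appear in Mei et al. (2018) and, with ReLU discontinuities, in Bietti et al. (2022). Wang et al. (2017) use the generalized Hölder inequality of Finner (1992) for examples that share vertices.

Our additions are the projection argument in Lemma 5, which is in the spirit of Hoeffding's (1948) decomposition, and the adaptation of these tools to the present sampling scheme without losing a logarithm.

## 3 Methodology

For a pair of observations, let
$$\Delta_W=\Theta_W(x,z)-\Theta_W(x',z'),\qquad \ell(t)=\log\big(1+e^{-(y-y')t}\big).$$
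The objective of Na et al. (2020) is $\mathcal L(W)=\widehat{\mathbb E}\,\ell(\Delta_W)$.

### 3.1 Gradient Descent

For a direction $E=(A,B)$ with columns $a_p,b_p$, define
$$J_W[E](x,z)=\sum_{p=1}^r\Big(\phi_1'(u_p^\top x)\phi_2(v_p^\top z)\,a_p^\top x+\phi_1(u_p^\top x)\phi_2'(v_p^\top z)\,b_p^\top z\Big),$$
and let $D_W[E]=J_W[E](x,z)-J_W[E](x',z')$. The derivative of ReLU at zero may be any fixed number in $[0,1]$. The gradient and the iteration are
$$\langle\nabla\mathcal L(W),E\rangle=\widehat{\mathbb E}\big[\ell'(\Delta_W)D_W[E]\big],\qquad W^{t+1}=W^t-\eta\nabla\mathcal L(W^t).\tag{1}$$

The sum $D_W[E]$ consists of four groups of $r$ terms, which differ only by exchanging the sides or the halves of the graph. In termwise estimates we display only the first group.

### 3.2 Identifiability

If both activations are ReLU, the loss is invariant under $(u_p,v_p)\mapsto(tu_p,v_p/t)$ for $t>0$. In this case we follow Na et al. and treat the first row of $U^\star$ as known. Its entries must be nonzero for this to remove the invariance. We then let $\mathcal T$ be the space of directions $(A,B)$ in which the first row of $A$ vanishes. For every other pair of activations, $\mathcal T$ may be either this space or the whole space.

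All gradients, including those in (1), are taken within $\mathcal T$. Let $\mathcal S$ be the unit sphere of $\mathcal T$, and let
$$\mathcal B=\{W\in W^\star+\mathcal T:\ \|W-W^\star\|\le1/2\}.$$

## 4 Theoretical analysis

### 4.1 Assumptions

The following assumptions hold throughout.

**Assumption 1.** $\sigma_r(U^\star)=\sigma_r(V^\star)=1$.

**Assumption 2.** The finite measure $\nu$ is supported in $[-\beta,\beta]$, where $\beta\ge1$, and is not concentrated at one point.

Both follow from the assumptions of Na et al., who use the normalization $\beta\ge1$ implicitly. They also assume $|\Theta_\star|\le\alpha$, which cannot hold almost surely when an activation is ReLU. We do not need this bound.

If neither activation is ReLU, let $q=0$ and $K=\sqrt r$. Otherwise let $q=1$ and $K=\|W^\star\|$. In both cases $K\ge\sqrt r$. Every column of every $W\in\mathcal B$ has norm at least $1/2$, and
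$$|\phi_i'|\le1,\qquad|\phi_i(t)|\le1+q|t|,\qquad\sum_p\big(1+q\|u_p\|+q\|v_p\|\big)^2\lesssim K^2.\tag{2}$$
With $\psi(t)=e^t/(1+e^t)^2$ we have $\ell''(t)=(y-y')^2\psi((y-y')t)$, and
$$|\ell'|\le2\beta,\qquad0\le\ell''\le\beta^2,\qquad|\ell'''|\le2\beta^3.\tag{3}$$
Finally, put $N=1+\|(x,z,x',z')\|$, so that $\|N\|_{L^j}\lesssim\sqrt{dj}$ for $j\ge1$.

### 4.2 Properties of the Population Loss

One moment bound serves the whole paper. In this subsection it is needed only when $Q$ is a single point.

**Lemma 3.** If $Q\subset\mathcal B\times\mathcal S$ is closed and has diameter at most $1/d$, then for all $j\ge1$,
$$\Big\|\sup_{(W,E)\in Q}|D_W[E]|\Big\|_{L^j}\lesssim Kj^{(1+q)/2}.$$

*Proof.* Fix $(W,E)\in Q$. By (2), the $p$-th term of $D$ is bounded throughout $Q$ by
$$\big(1+q|v_p^\top z|+qN/d\big)\big(|a_p^\top x|+N/d\big).$$
This has $L^j$ norm $\lesssim j^{(1+q)/2}(1+q\|v_p\|)(\|a_p\|+d^{-1/2})$. Sum over $p$, using Cauchy–Schwarz, (2) and $r\le d$. ∎

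**Lemma 4.** $\mathbb E[\ell'(\Delta_\star)\mid x,z,x',z']=0$.

*Proof.* Let $\theta=\Theta_\star(x,z)$ and $\theta'=\Theta_\star(x',z')$. Up to normalization, the expectation is the integral against $\nu\otimes\nu$ of
$$\ell'(\theta-\theta')\,e^{y\theta+y'\theta'}=\frac{y'-y}{e^{-y\theta-y'\theta'}+e^{-y'\theta-y\theta'}}.$$
This function is antisymmetric in $(y,y')$. ∎

Define the population gradient $G(W)=\mathbb E\nabla\mathcal L(W)$, and define a symmetric operator $H$ on $\mathcal T$ by
$$\langle HE,\tilde E\rangle=\mathbb E\big[\ell''(\Delta_\star)D_\star[E]D_\star[\tilde E]\big].$$
This is the expected Hessian at $W^\star$ used by Na et al. Indeed, the other term of their Hessian is $\ell'(\Delta_\star)$ times a function of the features, and has mean zero by Lemma 4. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $H$.

Put $\bar\kappa(U)=\prod_{p\le r}\sigma_p(U)/\sigma_r(U)$ and
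$$\mu=\frac{\omega^2}{\bar\kappa(U^\star)\bar\kappa(V^\star)\max(\|U^\star\|_2^2,\|V^\star\|_2^2)},\qquad
\omega=\begin{cases}\dfrac{\min_p|U^\star_{1p}|}{1+\|e_1^\top U^\star\|}&\text{if both activations are ReLU},\\[2mm]1&\text{otherwise}.\end{cases}$$

**Lemma 5.** For every $E\in\mathcal S$, $\operatorname{Var}J_\star[E]\gtrsim\mu$.

For $\alpha>0$, let $\gamma_\alpha$ be the minimum of $\mathbb E[(y-y')^2\psi(2\alpha|y-y'|)]$ over independent attributes $y,y'$ with natural parameters in $[-\alpha,\alpha]$. Assumption 2 and compactness give $\gamma_\alpha>0$.

**Theorem 6 (Local curvature).** We have $\lambda_{\max}\lesssim\beta^2K^2$. If $\mathbb P(|\Theta_\star|>\alpha)\le c\mu^2/K^4$, as is true for all large $\alpha$, then $\lambda_{\min}\gtrsim\gamma_\alpha\mu>0$.

*Proof.* The upper bound follows from (3) and Lemma 3. The function $\psi$ is even and decreases on $[0,\infty)$. So when both natural parameters lie in $[-\alpha,\alpha]$, the conditional mean of $\ell''(\Delta_\star)$ given the features is at least $\gamma_\alpha$. Also $\mathbb ED_\star[E]^2=2\operatorname{Var}J_\star[E]$. For $E\in\mathcal S$, Cauchy–Schwarz and Lemma 3 therefore give
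$$\langle HE,E\rangle\ge\gamma_\alpha\Big(2\operatorname{Var}J_\star[E]-CK^2\,\mathbb P(|\Theta_\star|>\alpha)^{1/2}\Big).$$
Apply Lemma 5. ∎

Under their assumption $|\Theta_\star|\le\alpha$, this gives both cases of Theorem 7 of Na et al. It also shows that no row needs to be fixed when only one activation is ReLU.

**Lemma 7.** For every $W\in\mathcal B$,
$$\|G(W)-H(W-W^\star)\|\lesssim\beta^3K^3\|W-W^\star\|^2.$$

### 4.3 Concentration of the Gradient

We first treat one scalar function, conditionally on which edges were sampled.

**Lemma 8.** Let $s\ge1$ and $n\ge sd$. With probability at least $1-d^{-s}/2$, the list of sampled edges has the following property. For every $\tau>0$ and every $F$ satisfying $\|F\|_{L^j}\le Mj^{(1+q)/2}$ for all $j\ge1$,
$$\mathbb P\left(\widehat{\mathbb E}F-\mathbb EF>CM\Big(\sqrt{\frac{s\tau}{n}}+q\,\frac{s\tau\log n}{n}\Big)\ \middle|\ \text{sampled edges}\right)\le e^{-\tau}.$$

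A union bound then gives the uniform estimate.

**Theorem 9 (Concentration of the gradient).** Let $s\ge1$, $n\ge\beta K$ and $n\ge rs(d+s)\log^{1+2q}n$. With probability at least $1-d^{-s}$,
$$\sup_{W\in\mathcal B}\|\nabla\mathcal L(W)-G(W)\|\lesssim\beta K\sqrt{\frac{rs(d+s)\log n}{n}}.$$

### 4.4 Local Linear Convergence

Let $\Lambda=\beta^3K^3/\lambda_{\min}$.

**Theorem 10 (Local linear convergence rate).** There are absolute constants $c_0,C_0,C_1>0$ with the following property. Let $s\ge1$ and
$$n\ge C_0\Lambda^4\,s(d+s)\log^{1+2q}n.\tag{4}$$
Then, with probability at least $1-d^{-s}$, the iterates (1) satisfy
$$\|W^T-W^\star\|\le\max\big\{\rho^T\|W^0-W^\star\|,\ \varepsilon\big\},\tag{5}$$
where
$$\rho=1-\frac{\eta\lambda_{\min}}4,\qquad\varepsilon=\frac{C_1\beta K}{\lambda_{\min}}\sqrt{\frac{rs(d+s)\log n}{n}}.$$
This holds simultaneously for all $T\ge0$, all $0<\eta\le1/\lambda_{\max}$, and all $W^0\in W^\star+\mathcal T$ with $\|W^0-W^\star\|\le c_0/\Lambda$.

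*Proof.* Theorem 6 gives $\Lambda\gtrsim\beta K\ge\sqrt r$. Choose $c_0$ so small that the ball of radius $c_0/\Lambda$ lies in $\mathcal B$, and the bound of Lemma 7 is at most $\lambda_{\min}\|W-W^\star\|/2$ on it. Choose $C_1$ so that the bound of Theorem 9 is at most $\lambda_{\min}\varepsilon/4$.

For large $C_0$, condition (4) implies the hypotheses of Theorem 9. Since $\beta K\sqrt r\le\beta^3K^3$, it also gives $\varepsilon\le C_1/(\sqrt{C_0}\Lambda)\le c_0/\Lambda$.

Work on the event of Theorem 9. Write $h_t=W^t-W^\star$ and suppose that $\|h_t\|\le c_0/\Lambda$. Then
$$\begin{aligned}\|h_{t+1}\|&\le\|(I-\eta H)h_t\|+\eta\|G(W^t)-Hh_t\|+\eta\|\nabla\mathcal L(W^t)-G(W^t)\|\\&\le\Big(1-\frac{\eta\lambda_{\min}}2\Big)\|h_t\|+\frac{\eta\lambda_{\min}}4\,\varepsilon\ \le\ \rho\max\{\|h_t\|,\varepsilon\}.\end{aligned}$$
By induction, the iterates stay in the ball and satisfy (5). ∎

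We now compare this with Theorem 13 of Na et al.

- **Rate.** For their step size $\eta=1/\lambda_{\max}$, we have $\rho^2\le1-\lambda_{\min}/(7\lambda_{\max})$, which is their rate for the squared error.
- **Radius and probability.** Their radius is of order $\Lambda^{-(1+q)}$, and ours is of order $\Lambda^{-1}$. Their failure probability is $Td^{-s}$, and ours is $d^{-s}$.
- **Sample size.** For $s\le d$, condition (4) holds once $n\ge C\Lambda^4sd\log^{1+2q}((1+\Lambda)d)$. It therefore follows from their condition $n\gtrsim sd\log^{1+2q}(rd)$, with a hidden factor depending only on $\Lambda$. Their hidden factor also depends on $\Lambda$, and is of order $\Lambda^2$ in their proof. We use a higher power to keep the statistical error inside the ball.
- **Very large $s$.** For $s>d$ we ask for $s^2$ in place of $sd$. Their proof does not reach this range, since its failure probabilities contain a term $e^{-\min(d_1,d_2)}$.

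The remaining difference is the term $\varepsilon$, which cannot be removed.

**Proposition 11.** Let $\phi_1=\phi_2=\tanh$, let $\mathcal T$ be the whole space, and let $\nu$ be Lebesgue measure on $[-1,1]$. All assumptions of Na et al. then hold, but $\nabla\mathcal L(W^\star)\ne0$ almost surely, for any sample sizes. Hence (5) with $\varepsilon=0$ fails for $W^0=W^\star$ and $T=1$. Moreover, no GD trajectory converges to $W^\star$.

*Proof.* Fix the sampled edges. The gradient at $W^\star$ is a real-analytic function of the features and attributes, whose joint law has a density. It therefore suffices to find one point where it is nonzero.

Set all features and attributes of the second half to zero. In the first half take every $y=1$, every $x=u_1^\star$ and every $z=v_1^\star$. Then
$$\partial\mathcal L/\partial u_1=\ell'(\Delta_\star)\,\phi_1'(\|u_1^\star\|^2)\,\phi_2(\|v_1^\star\|^2)\,u_1^\star\ne0.$$
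The last claim holds because $\nabla\mathcal L$ is continuous, so it vanishes at the limit of any convergent trajectory. ∎

## 5 Conclusion

Local linear convergence in this model follows from the curvature at one point, a linearization of the population gradient, and a uniform bound on the gradient noise. We neither use nor reprove concentration of the empirical Hessian. Avoiding it also removes two difficulties of the earlier argument. A Hessian bound at a fixed point does not apply to iterates that depend on the data. For ReLU, the empirical gradient has jumps that the formal Hessian does not record.

## 6 Technical Proofs

### 6.1 Proof of Lemma 5

**Step 1: change of variables.** Append to $U^\star$ an orthonormal basis of the orthogonal complement of its range. The resulting square matrix $M_1$ satisfies
$$M_1^\top M_1\succeq I,\qquad|\det M_1|=\bar\kappa(U^\star),\qquad\|M_1\|_2=\|U^\star\|_2.$$
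So the density of $\xi=M_1^\top x$ is at least $1/\bar\kappa(U^\star)$ times the standard Gaussian density. Define $M_2$ and $\zeta=M_2^\top z$ in the same way from $V^\star$.

In this proof, write $E=(M_1A,M_2B)$. Then $J_\star[E]=g=\sum_pg_p$, where
$$g_p=\phi_1'(\xi_p)\phi_2(\zeta_p)\sum_iA_{ip}\xi_i+\phi_1(\xi_p)\phi_2'(\zeta_p)\sum_iB_{ip}\zeta_i.$$
We have $\operatorname{Var}g=\min_t\mathbb E(g-t)^2$ and $1=\|E\|^2\le\max_i\|M_i\|_2^2\,(\|A\|^2+\|B\|^2)$. It therefore suffices to prove, for independent *standard* Gaussian $\xi,\zeta$, that
$$\operatorname{Var}g\gtrsim\omega^2\big(\|A\|^2+\|B\|^2\big).\tag{6}$$

**Step 2: removing the affine parts.** Define four functions of $(s,t)\in\mathbb R^2$:
$$f_1=\phi_1'(s)\phi_2(t),\qquad f_2=\phi_1(s)\phi_2'(t),\qquad f_3=sf_1,\qquad f_4=tf_2.$$
Let $\bar f$ be $f$ minus its orthogonal projection onto $\operatorname{span}\{1,s,t\}$ in standard Gaussian $L^2$. With each $\bar f_i$ evaluated at $(\xi_p,\zeta_p)$, put
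$$\bar g_p=\bar f_1\sum_{i\ne p}A_{ip}\xi_i+\bar f_2\sum_{i\ne p}B_{ip}\zeta_i+A_{pp}\bar f_3+B_{pp}\bar f_4.$$

Then $\bar g_p$ is orthogonal to every function that is affine in $(\xi_p,\zeta_p)$ when the other coordinates are fixed. Such functions include the constants, $g_p-\bar g_p$, and both $g_{p'}$ and $\bar g_{p'}$ for $p'\ne p$. Hence $\bar g_1,\dots,\bar g_r$ and $g-\mathbb Eg-\sum_p\bar g_p$ are mutually orthogonal.

Let $A^\circ,B^\circ$ be $A,B$ with the entries $(p,p)$ set to zero. We obtain
$$\operatorname{Var}g\ge\sum_p\mathbb E\bar g_p^2=\|\bar f_1\|_{L^2}^2\|A^\circ\|^2+\|\bar f_2\|_{L^2}^2\|B^\circ\|^2+\sum_p\|A_{pp}\bar f_3+B_{pp}\bar f_4\|_{L^2}^2.\tag{7}$$

**Step 3: nondegeneracy.** Each $f_i$ tends to zero as $\max(s,t)\to-\infty$, and the only affine function that does so is zero. Thus a linear combination of the $\bar f_i$ vanishes only if the same combination of the $f_i$ does. In particular, every $\bar f_i$ is nonzero.

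For $s,t>0$, a relation $af_3+bf_4=0$ reads
$$a\,\frac{s\phi_1'(s)}{\phi_1(s)}+b\,\frac{t\phi_2'(t)}{\phi_2(t)}=0.$$
Both ratios are positive. For sigmoid and tanh the ratio tends to zero at infinity, so it is not constant. Unless both activations are ReLU, this forces $a=b=0$. Then $\bar f_3,\bar f_4$ are linearly independent, and (7) gives (6). The constant is absolute because there are only nine pairs of activations.

If both activations are ReLU, then $f_3=f_4$, and (7) gives
$$\operatorname{Var}g\gtrsim R:=\|A^\circ\|^2+\|B^\circ\|^2+\sum_p(A_{pp}+B_{pp})^2.$$
The first row of $M_1A$ vanishes, so $U^\star_{1p}A_{pp}=-\sum_{i\ne p}(M_1)_{1i}A_{ip}$. Since $\|e_1^\top M_1\|\le1+\|e_1^\top U^\star\|$, Cauchy–Schwarz yields $\omega^2\sum_pA_{pp}^2\le\|A^\circ\|^2$. Now $B_{pp}^2\le2(A_{pp}+B_{pp})^2+2A_{pp}^2$ and $\omega\le1$, so
$$\|A\|^2+\|B\|^2\le2R+3\sum_pA_{pp}^2\le5R/\omega^2.$$
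This proves (6). ∎

### 6.2 Proof of Lemma 7

We first show that, for $W,\tilde W\in\mathcal B$ and $E,\tilde E\in\mathcal S$,
$$\mathbb E\Big[\big|D_W[E]-D_\star[E]\big|\,\big|D_{\tilde W}[\tilde E]\big|\Big]\lesssim K^2\|W-W^\star\|.\tag{8}$$
The $p$-th term of the first factor is at most
$$\big|\phi_1'(u_p^\top x)-\phi_1'(u_p^{\star\top}x)\big|\,(1+q|v_p^\top z|)\,|a_p^\top x|+|(v_p-v_p^\star)^\top z|\,|a_p^\top x|.$$
By (2), it suffices to bound its contribution to (8) by $CK\|W-W^\star\|(1+q\|v_p\|)\|a_p\|$. Hölder's inequality and Lemma 3 do this for the second summand. They also do it for the first summand when $\phi_1'$ is Lipschitz.

If $\phi_1$ is ReLU, the difference of derivatives is almost surely the indicator that $u_p^\top x$ and $u_p^{\star\top}x$ have opposite signs. The probability of this event is the angle between $u_p$ and $u_p^\star$ divided by $\pi$, which is $\lesssim\|u_p-u_p^\star\|$.

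Let $P$ project onto the span of these two vectors. The event depends only on the direction of $Px$. That direction is independent of $\|Px\|$, $x-Px$ and the other features. Since
$$|a^\top x|\le\|a\|\|Px\|+|a^\top(x-Px)|,$$
every linear form $a^\top x$ still has $L^8$ norm $\lesssim\|a\|$ conditionally on the event. By (2), $D_{\tilde W}[\tilde E]$ then has conditional $L^4$ norm $\lesssim K$. Apply Hölder's inequality conditionally and multiply by the probability of the event. This proves (8).

Now let $h=W-W^\star$ and $W_t=W^\star+th$. The map $t\mapsto\Delta_{W_t}$ is continuous and piecewise smooth, with derivative $D_{W_t}[h]$. By Lemma 4, for $E\in\mathcal S$,
$$\langle G(W),E\rangle=\mathbb E\big[(\ell'(\Delta_W)-\ell'(\Delta_\star))D_W[E]\big]=\int_0^1\mathbb E\big[\ell''(\Delta_{W_t})\,D_{W_t}[h]\,D_W[E]\big]\,dt.$$

Replace $D_W[E]$ by $D_\star[E]$, and then $D_{W_t}[h]$ by $D_\star[h]$. By (3) and (8), each replacement costs at most $C\beta^2K^2\|h\|^2$.

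Finally replace $\ell''(\Delta_{W_t})$ by $\ell''(\Delta_\star)$. Integrating Lemma 3 along the segment gives $\|\Delta_{W_t}-\Delta_\star\|_{L^3}\lesssim K\|h\|$. By (3) and Hölder's inequality, this replacement costs at most $C\beta^3K^3\|h\|^2$. What remains is $\langle Hh,E\rangle$. ∎

### 6.3 Proof of Lemma 8

We use two standard facts.

**(a)** If $\|F\|_{L^j}\le Mj^{(1+q)/2}$ for all $j\ge1$, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{Ct^2M^2}$ whenever $q|t|M\le c$ (Vershynin, 2018, Propositions 2.5.2 and 2.7.1).

**(b)** Let $X_i$ be finitely many independent variables, and let each $Y_a$ be a function of $(X_i)_{i\in S_a}$. If weights $\theta_a>0$ satisfy $\sum_{a:\,i\in S_a}\theta_a\le1$ for every $i$, then
$$\mathbb E\exp\Big(\sum_a\theta_aY_a\Big)\le\prod_a\big(\mathbb Ee^{Y_a}\big)^{\theta_a}.$$
This is Hölder's inequality applied to one variable at a time (Finner, 1992; Wang et al., 2017, Lemma 4).

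**Step 1: vertex loads.** For a vertex $i$, let $\pi_i$ be the fraction of the $m$ sampled edges in its half that contain it. We claim that, with probability at least $1-d^{-s}/2$,
$$\sum_i\pi_i^2\lesssim\frac sn,\qquad\max_i\pi_i\lesssim\frac{s\log n}{n}.\tag{9}$$
Consider one of the four vertex classes. The sampled endpoints $i_1,\dots,i_m$ in this class are independent and uniform on at least $n$ vertices. Let $j=\lceil s\log d\rceil+3$, so that $j^2\lesssim s^2d\le sn$.

Draw $j$ independent uniform pairs $(k,l)\in\{1,\dots,m\}^2$. Then $\mathbb E(\sum_i\pi_i^2)^j$ is the probability that $i_k=i_l$ for all of them. Reveal the pairs and their endpoints in turn. The next pair has $k=l$ with probability $1/m$, and uses two earlier indices with probability at most $(2j/m)^2$. Otherwise one endpoint is fresh, and a match has probability at most $1/n$. Hence
$$\mathbb E\Big(\sum_i\pi_i^2\Big)^j\le\Big(\frac2n+\frac{4j^2}{n^2}\Big)^j\le\Big(\frac{Cs}n\Big)^j.$$
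Also, since $e^t-1\le2t$ on $[0,1]$,
$$\mathbb E\sum_i\pi_ie^{n\pi_i}=\mathbb Ee^{n\pi_{i_1}}\le e^{n/m}\Big(1+\frac{e^{n/m}-1}{n}\Big)^{m-1}\le e^3.$$

By Markov's inequality, outside an event of probability $2e^{-j}$ we have both $\sum_i\pi_i^2\le eCs/n$ and $\sum_i\pi_ie^{n\pi_i}\le e^{j+3}$. The latter forces $n\pi_i\le j+3+\log n$ for every $i$. Since $8e^{-j}\le d^{-s}/2$, a union bound over the four classes proves (9).

**Step 2: the exponential moment.** Fix sampled edges that satisfy (9). Realize each attribute as a function of its two endpoint features and an independent uniform variable attached to its edge. Let $w_{kl}$ be the sum of $\pi_i$ over the four endpoints of $(O_k,O_l')$. Then
$$\frac1{m^2}\sum_{k,l}w_{kl}=\sum_i\pi_i^2,\qquad w_{kl}\le4\max_i\pi_i.$$

Vertex $i$ occurs in $m^2\pi_i$ pairs, and each of them has $w_{kl}\ge\pi_i$. An edge variable occurs only in pairs that contain its endpoints. So the weights $\theta_{kl}=1/(m^2w_{kl})$ satisfy the hypothesis of (b).

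Apply (b) with $Y_{kl}=tw_{kl}\,(F(O_k,O_l')-\mathbb EF)$, and then apply (a). Conditionally on the sampled edges,
$$\mathbb E\,e^{t(\widehat{\mathbb E}F-\mathbb EF)}\le\exp\Big(\frac{Ct^2M^2}{m^2}\sum_{k,l}w_{kl}\Big)\le e^{C't^2M^2s/n}$$
for all $t\ge0$ with $qtMs\log n\le cn$. Chernoff's bound finishes the proof. ∎

### 6.4 Proof of Theorem 9

Write $f_{W,E}=\ell'(\Delta_W)D_W[E]$ and $\delta=n^{-20}$. Cover $\mathcal B\times\mathcal S$ by at most $(C/\delta)^{2rd}$ closed subsets $Q$ of diameter at most $\delta$, and let $F_Q=\sup_{(W,E)\in Q}f_{W,E}$.

By (3) and Lemma 3, each $F_Q$ satisfies the hypothesis of Lemma 8 with $M=C\beta K$. Take $\tau=Cr(d+s)\log n$ and apply a union bound conditionally on the sampled edges. With total probability at least $1-d^{-s}$,
$$\max_Q\big(\widehat{\mathbb E}F_Q-\mathbb EF_Q\big)\lesssim\beta K\sqrt{\frac{rs(d+s)\log n}{n}}.\tag{10}$$
When $q=1$, the second term of Lemma 8 is absorbed because $n\ge rs(d+s)\log^3n$.

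It remains to compare $\mathbb EF_Q$ with $\mathbb Ef_{W,E}$ for $(W,E)\in Q$. Let $\mathcal K$ be the event that one of the $4r$ numbers $u_p^\top x$, $v_p^\top z$, $u_p^\top x'$, $v_p^\top z'$ has modulus at most $\delta N$. Each is Gaussian with standard deviation at least $1/2$, so
$$\mathbb P(\mathcal K)\le\mathbb P(N>\delta^{-1/2})+Cr\sqrt\delta\lesssim d\sqrt\delta.$$

By (2), $|D|\lesssim KN^2$ on all of $\mathcal B\times\mathcal S$. Hence $\Delta$ varies over $Q$ by at most $CKN^2\delta$. Outside $\mathcal K$, no input of an activation changes sign over $Q$. The functions $\phi_i$ and $\phi_i'$ are Lipschitz on each open half-line, so $D$ then varies over $Q$ by at most $CKN^3\delta$. Together with (3), this gives
$$F_Q-f_{W,E}\lesssim\beta^2K^2N^4(\delta+\mathbf 1_{\mathcal K}).$$
By Cauchy–Schwarz and $n\ge\max(d,\beta K)$,
$$\mathbb EF_Q-\mathbb Ef_{W,E}\lesssim\beta^2K^2d^3\delta^{1/4}\le\beta K/n.$$

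Therefore
$$\langle\nabla\mathcal L(W)-G(W),E\rangle=\widehat{\mathbb E}f_{W,E}-\mathbb Ef_{W,E}\le\widehat{\mathbb E}F_Q-\mathbb EF_Q+C\beta K/n.$$
Apply (10) and take the supremum over $(W,E)\in\mathcal B\times\mathcal S$. ∎

## References

S. Balakrishnan, M. J. Wainwright and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* 45.

A. Bietti, J. Bruna, C. Sanford and M. J. Song (2022). Learning single-index models with shallow neural networks. arXiv:2210.15651.

H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1893–1901.

W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

K.-Y. Liang and J. Qin (2000). Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B* 62.

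S. Mei, Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46.

S. Na, Y. Luo, Z. Yang, Z. Wang and M. Kolar (2020). Semiparametric nonlinear bipartite graph representation learning with provable guarantees. arXiv:2003.01013. Proceedings version: *ICML*, PMLR 119, 7141–7152.

Y. Ning, T. Zhao and H. Liu (2017). A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics* 45.

I. Safran and O. Shamir (2018). Spurious local minima are common in two-layer ReLU neural networks. *ICML*.

R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

Y. Wang, Z.-C. Guo and J. Ramon (2017). Learning from networked examples. arXiv:1405.2600.

X. Zhang, Y. Yu, L. Wang and Q. Gu (2019). Learning one-hidden-layer ReLU networks via gradient descent. *AISTATS*. arXiv:1806.07808.

K. Zhong, Z. Song, P. Jain, P. L. Bartlett and I. S. Dhillon (2017). Recovery guarantees for one-hidden-layer neural networks. arXiv:1706.03175.

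K. Zhong, Z. Song, P. Jain and I. S. Dhillon (2018). Nonlinear inductive matrix completion based on one-layer neural networks. arXiv:1805.10477.
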